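# A Quadratic Lower Bound for Fourier Phase Retrieval of Long Sparse Signals Under a Nonnegativity Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—A $k$-sparse signal has $2k$ parameters, yet the uniqueness guarantee of Ohlsson and Eldar for collision free signals asks for $2(k^2-k+1)$ Fourier magnitudes. We show that the quadratic order is unavoidable when long signals are to be identified among all nonnegative vectors. Let $k\ge3$, and consider the nonnegative $k$-sparse signals whose supports have distinct threefold sums modulo the length. The lowest $k^2-k+2$ DFT magnitudes identify all of them. If the length is large enough in terms of $k$, no set of fewer than $\lfloor (k+1)^2/2\rfloor$ frequencies does, on or off the DFT grid. For the lowest frequencies of the unpadded DFT, the count $k^2-k+2$ is exact when $k-1$ is a prime power and the length is at least $60k^{11}$. For odd prime powers $k$ and lengths divisible by $k^2-1$, the lowest $(k^2-1)/2$ of these frequencies can also fail to separate a real collision free signal from a sparser one.

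**Index Terms**—Phase retrieval, nonnegativity, collision free signals, lower bounds, difference sets.

## I. Introduction

A diffraction experiment records the magnitude of a Fourier transform and discards its phase. Recovering the object therefore requires prior information. Two common priors are sparsity and nonnegativity, and the electron density in X-ray crystallography has both [1].

Ohlsson and Eldar [2] gave two measurement counts for a real $k$-sparse signal. The first is $4k-1$, for freely chosen real measurement vectors. It was soon lowered to the optimal value $2k$ [3], [4]. The second is $2(k^2-k+1)$, for Fourier magnitude measurements (FMMs) of a collision free signal. It comes from recovering the autocorrelation, which has $k^2-k+1$ nonzero entries, and then applying a result of Ranieri *et al.* [5]. The algorithms in [6], [7] take the same route and also use on the order of $k^2$ samples. This route ignores the relations among the entries of the autocorrelation, so one might expect it to be wasteful. The lower bounds in the literature known to us are linear in $k$.

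A uniqueness statement depends on which competing signals are allowed. The Fourier theorem of [2] leaves this class implicit, the natural reading being the $k$-sparse vectors. We mainly consider the nonnegative vectors, a prior that requires no knowledge of $k$. When phases are available, this costs almost nothing. By an argument going back to Carathéodory, the lowest $k+1$ Fourier coefficients single out a nonnegative $k$-sparse vector among all nonnegative vectors [8], [9]. Without phases, Beinert [10] showed that nonnegativity can leave ambiguities even when the whole Fourier intensity is known. We ask how many FMMs are needed for a class of sparse signals that the whole intensity does determine.

This letter makes three contributions. First, $k^2-k+2$ FMMs suffice under the nonnegativity prior, given a stronger form of the collision free condition. Second, and this is the main result, at least $\lfloor(k+1)^2/2\rfloor$ FMMs are necessary for sufficiently long signals, however the frequencies are chosen. Under this prior, any guarantee that depends on $k$ alone must therefore be quadratic. Third, we treat the lowest frequencies of the unpadded DFT, for the values of $k$ and the lengths given in the abstract. There our sufficient count cannot be lowered by even one, and quadratically many FMMs are also needed against sparse competitors.

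The third part uses the difference sets of Singer [11] and Bose [12]. Their nearly flat spectra were applied to Turán's power sum problem by Fabrykowski [13] and Andersson [14].

## II. The Nonnegative Phase Retrieval Problem

Index $x\in\mathbb R^M$ by $0,\dots,M-1$, and call it $k$-sparse if it has exactly $k$ nonzero entries. Its FMM at the frequency $\omega\in\mathbb R$ is $|\hat x(\omega)|^2$, where
$$\hat x(\omega)=\sum_{t=0}^{M-1}x(t)e^{-i\omega t}.$$
The ensemble of [2] is the zero-padded DFT, with frequencies $2\pi j/(2M)$. Its even rows form the unpadded DFT. As in [2], two vectors are *equivalent* if they are related by a sign change, mirroring and circular shifts. Throughout,
$$k\ge 3,\qquad n=k^2-k+1 .$$
The FMMs at $\omega$ and $-\omega$ coincide. Thus the rows $j=1,\dots,n$ carry the same information as the $2(k^2-k+1)$ rows $j=\pm1,\dots,\pm n$.

For $T\in\{M,2M\}$, the $T$-periodic autocorrelation is
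$$a_x(l)=\sum_{t-s\equiv l \ (\mathrm{mod}\ T)}x(s)x(t),\qquad l\in\mathbb Z_T .$$
It satisfies
$$|\hat x(2\pi j/T)|^2=\sum_{l\in\mathbb Z_T}a_x(l)e^{-2\pi ijl/T}. \tag{1}$$

**Definition 1 (Collision free vectors).** A vector $x\in\mathbb R^M$ is *collision free* if the differences $s-t$ of distinct points of its support are all different [5]. It is *strongly collision free* if, for points of its support,
$$s_1+s_2+s_3\equiv t_1+t_2+t_3 \pmod M$$
holds only when the two triples agree up to order.

The definition printed in [2] is phrased in terms of the values of $x$. We use positions, as in [5], from which it is taken. The second condition implies the first. It is mild for long signals, since $k$ independent uniform positions violate it with probability at most $3k^6/M$.

**Definition 2 (Identification).** A set of frequencies *identifies* a nonnegative $x_0\in\mathbb R^M$ if every nonnegative $z\in\mathbb R^M$ with the same FMMs at these frequencies is equivalent to $x_0$. We write $N^*(k,M)$ for the smallest size of a set of real frequencies that identifies every nonnegative, strongly collision free, $k$-sparse vector in $\mathbb R^M$.

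## III. The Number of Fourier Magnitudes Needed for Uniqueness

### A. A Sufficient Number of Measurements

The first half of the next proof is the positivity argument of [8], [9], applied to the autocorrelation.

**Theorem 1 (Uniqueness in the nonnegative case).** *Let $T\in\{M,2M\}$, and let $x_0,z\in\mathbb R^M$ be nonnegative, with $x_0$ $k$-sparse. Suppose that their FMMs agree at $2\pi j/T$ for $j=1,\dots,n$, and that either*

*(a) their FMMs also agree at frequency $0$, or*

*(b) $z$ has at most $k$ nonzero entries.*

*Then $a_z=a_{x_0}$. If $x_0$ is also strongly collision free, then $z$ is equivalent to $x_0$.*

*Proof.* Let $E$ be the support of $a_{x_0}$, so $|E|\le n$. Expand
$$P(l)=\prod_{d\in E}\big|e^{2\pi il/T}-e^{2\pi id/T}\big|^2=\sum_{|j|\le n}p_je^{-2\pi ijl/T}$$
as a trigonometric polynomial in a real variable $l$. Its mean $p_0$ is positive. Since $P$ vanishes on $E$, (1) gives
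$$0\le\sum_{l\in\mathbb Z_T}P(l)a_z(l)=p_0\big(\|z\|_1^2-\|x_0\|_1^2\big). \tag{2}$$
In case (a) the right side is zero. In case (b) we may exchange the roles of $x_0$ and $z$, so it is again zero. Hence $a_z$ is supported in $E$. The DFT of $a_z-a_{x_0}$ vanishes at $j=0,\dots,n$, and this Vandermonde system forces $a_z=a_{x_0}$.

Now let $x_0$ be strongly collision free. View both vectors on $\mathbb Z_T$, and let $A$ and $B$ be the supports of $x_0$ and $z$. Threefold sums of $A$ are distinct modulo $T$, and nonnegativity gives $B-B=A-A$. Shift $z$ so that $0\in B$. Each nonzero $b\in B$ then equals $s-t$ for a unique pair $(s,t)\in A^2$.

Take distinct nonzero $b=s-t$ and $b'=s'-t'$ in $B$. Writing $b-b'=s''-t''$ with $s'',t''\in A$ gives
$$s+t'+t''=t+s'+s'',$$
so these two triples agree up to order. We have $s\ne t$ and $s'\ne t'$. If $s\ne s'$, then $s=s''$, and hence $t'=t$. Thus any two of the pairs agree in one coordinate.

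It follows that all the pairs agree in the same coordinate. Indeed, if $(s,t)$ and $(s,t')$ both occur with $t\neq t'$, a pair with a different first coordinate cannot agree with both. So $B\subseteq s-A$ or $B\subseteq A-t$ for a fixed $s$ or $t$.

After a shift and possibly a reflection, we have $B\subseteq A$. Equality of the autocorrelations now says that $z(s)z(t)=x_0(s)x_0(t)$ for all distinct $s,t\in A$. Applying this to the three pairs in a triple gives $z(s)^2=x_0(s)^2$, so $z=x_0$. When $T=2M$, reducing indices modulo $M$ turns the shift and reflection into an equivalence in $\mathbb R^M$. ∎

### B. Arbitrary Frequencies

**Theorem 2 (Lower bound for every choice of frequencies).** *For each $k\ge3$ there is an $M_0$ with the following property. Let $M\ge M_0$, and let $\omega_1,\dots,\omega_N$ be real numbers with*
$$N<\lfloor (k+1)^2/2\rfloor .$$
*Then there are nonnegative $x_0,z\in\mathbb R^M$ with the same FMMs at $\omega_1,\dots,\omega_N$, such that $x_0$ is $k$-sparse and strongly collision free, while $z$ has more than $k$ nonzero entries.*

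The proof starts from a sparse vector with many collisions that has the same autocorrelation as a vector with about $k^2/4$ positive entries. We remove the collisions by slightly moving the spikes of the sparse vector. The weights and positions of the other vector supply about $k^2/2$ parameters with which to restore the measurements.

We need two lemmas. Put
$$\alpha=\lfloor (k+1)/2\rfloor,\qquad \beta=\lceil (k+1)/2\rceil,\qquad m=\alpha\beta .$$
Then $2m=\lfloor(k+1)^2/2\rfloor$ and $m>k$. For $v\in\mathbb R^m$, let $r_v(l)=\sum_t v(t)v(t+l)$, $0\le l<m$, denote the aperiodic autocorrelation.

**Lemma 3.** *There are a nonnegative $k$-sparse $u\in\mathbb R^m$ and a vector $v\in\mathbb R^m$ with positive entries such that $r_u=r_v$ and*
$$v(0)>\sum_{t\ge1}v(t). \tag{3}$$
*Moreover, the map $v\mapsto r_v$ has a nonsingular Jacobian at this $v$.*

*Proof.* Let
$$S=\{-(\alpha-1),\dots,-1,0\}\cup\{\alpha,2\alpha,\dots,(\beta-1)\alpha\}.$$
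This is the nested array of [15]. It has $k$ points and diameter $m-1$. For $\rho>0$, set $u(s+\alpha-1)=\rho^{|s|}$ for $s\in S$, and $u=0$ elsewhere.

A pair $s\le t$ in $S$ with $t-s=l$ contributes $\rho^{|s|+|t|}$ to $r_u(l)$. The exponent equals $l$ if $s\le0\le t$, and is larger otherwise. Division by $\alpha$ with remainder shows that each $l\in\{0,\dots,m-1\}$ has exactly one pair of the first kind. Hence $r_u(l)=\rho^lf_l(\rho)$, where $f_l$ is a polynomial with $f_l(0)=1$.

Write $v(t)=\rho^tw_t$. The condition $r_v=r_u$ becomes
$$\sum_{t=0}^{m-1-l}\rho^{2t}w_tw_{t+l}=f_l(\rho),\qquad l=0,\dots,m-1. \tag{4}$$
At $\rho=0$ this reads $w_0w_l=1$, which is solved by $w=(1,\dots,1)$. The Jacobian in $w$ at this point is triangular, with diagonal $(2,1,\dots,1)$. By the implicit function theorem, (4) has a solution that tends to $(1,\dots,1)$ as $\rho\to0$.

For small $\rho>0$, the resulting $v$ is positive and satisfies (3). The Jacobian of (4) remains nonsingular, and it differs from that of $v\mapsto r_v$ by invertible diagonal scalings. ∎

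Next we allow real positions. For a spike train $\xi=\sum_sw_s\delta_{\tau_s}$ with real weights, define
$$F_\xi(\lambda)=\sum_{r\ge0}c_r(\xi)\lambda^r,\qquad c_r(\xi)=\frac{(-1)^r}{(2r)!}\sum_{s,t}w_sw_t(\tau_s-\tau_t)^{2r}.$$
The function $F_\xi$ is entire, and for real $\theta$,
$$F_\xi(\theta^2)=\Big|\sum_sw_se^{-i\theta\tau_s}\Big|^2. \tag{5}$$
Let $\mathbf c(\xi)=(c_0(\xi),\dots,c_{2m-2}(\xi))$. Viewing $u$ and $v$ as spike trains on $\{0,\dots,m-1\}$, we have $\mathbf c(u)=\mathbf c(v)$.

**Lemma 4.** *The map $(w,\tau)\mapsto\mathbf c\big(\sum_{s=0}^{m-1}w_s\delta_{\tau_s}\big)$ from $\mathbb R^{2m}$ to $\mathbb R^{2m-1}$ has a surjective derivative at $w_s=v(s)$, $\tau_s=s$.*

*Proof.* A nontrivial linear combination of the components has the form $\sum_{s,t}w_sw_tP(\tau_s-\tau_t)$, where $P$ is a nonzero even polynomial of degree at most $4m-4$. Suppose its gradient vanishes at the given point. Since every $v(s)$ is positive,
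$$\sum_tv(t)P(s-t)=0,\qquad \sum_tv(t)P'(s-t)=0,\qquad s=0,\dots,m-1 .$$
Let $f$ be $P$ or $P'$, and choose $s\in\{0,\dots,m-1\}$ to maximize $|f(s)|$. As $|f|$ is even,
$$v(0)|f(s)|\le\sum_{t\ge1}v(t)|f(s-t)|\le|f(s)|\sum_{t\ge1}v(t).$$
By (3), the maximum is zero. So $P$ and $P'$ both vanish at the $2m-1$ integers of absolute value less than $m$. This gives $P$ at least $4m-2$ zeros with multiplicity, which exceeds its degree. ∎

*Proof of Theorem 2.* By adding frequencies, we may assume that $N=2m-1$. The choices in the first two steps depend only on $k$.

*Step 1: spike trains on a fine grid.* By Lemma 4 and the implicit function theorem, there are $\varepsilon>0$ and a continuous family
$$\xi_b=\sum_{s=0}^{m-1}w_s(b)\delta_{\tau_s(b)},$$
indexed by the closed ball $\mathcal B\subset\mathbb R^N$ of radius $4\varepsilon$ about $\mathbf c(v)$, such that
$$\mathbf c(\xi_b)=b,\qquad w_s(b)>0,\qquad |\tau_s(b)-s|<1/4 .$$

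Let $L\ge4^k$ be an integer. For a position $\tau$, write $L\tau=p+f$ with $p\in\mathbb Z$ and $0\le f<1$. Replace each $\delta_\tau$ in $\xi_b$ by $(1-f)\delta_{p/L}+f\delta_{(p+1)/L}$, and call the result $\zeta_b$. It is a nonnegative spike train on the grid
$$G=L^{-1}\mathbb Z\cap[-1,m].$$
It has at least $m$ spikes, and its weights on $G$ depend continuously on $b$.

Let $s_0<\dots<s_{k-1}$ be the support of $u$, and put
$$\chi=\sum_{h=0}^{k-1}u(s_h)\,\delta_{s_h+4^h/L}.$$
This spike train also lies on $G$. In forming $\zeta_b$ and $\chi$, no mass has moved farther than $4^k/L$. The total masses are bounded, so we can fix $L$ large enough that
$$\|\mathbf c(\chi)-\mathbf c(v)\|<\varepsilon,\qquad \|\mathbf c(\zeta_b)-b\|<\varepsilon\quad\text{for all }b\in\mathcal B. \tag{6}$$

*Step 2: from Taylor coefficients to samples.* For $\lambda_1,\dots,\lambda_N\in[0,\eta^2]$, with repetitions allowed, consider the divided differences
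$$\mathbf d(\xi)=\big(F_\xi[\lambda_1],\ F_\xi[\lambda_1,\lambda_2],\ \dots,\ F_\xi[\lambda_1,\dots,\lambda_N]\big).$$
By Newton's interpolation formula, $\mathbf d(\xi)$ determines $F_\xi(\lambda_1),\dots,F_\xi(\lambda_N)$.

The entry of order $r$ equals $F_\xi^{(r)}(\lambda)/r!$ for some $\lambda\in[0,\eta^2]$, whereas $c_r(\xi)=F_\xi^{(r)}(0)/r!$. For $\xi=\chi$ and $\xi=\zeta_b$, the derivatives of $F_\xi$ up to order $N$ are bounded on $[0,1]$, uniformly in $b$. We can therefore fix $\eta>0$ such that
$$\|\mathbf d(\xi)-\mathbf c(\xi)\|<\varepsilon \tag{7}$$
for all these $\xi$ and every choice of the $\lambda_j$ in $[0,\eta^2]$. Set
$$Q=\lceil2\pi L/\eta\rceil,\qquad M_0=3Q^NL(m+1)+1 .$$

*Step 3: making the frequencies small.* Now let $M\ge M_0$ and $\omega_1,\dots,\omega_N$ be given. By Dirichlet's simultaneous approximation theorem, there is an integer $g$ with $1\le g\le Q^N$ such that
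$$g\omega_j\equiv\phi_j \pmod{2\pi},\qquad |\phi_j|\le2\pi/Q\le\eta/L,\qquad j=1,\dots,N.$$
Take $\lambda_j=(L\phi_j)^2$.

Turn a spike train $\xi$ on $G$ into a vector in $\mathbb R^M$ by placing its weight at $\tau$ at the index $gL(\tau+1)$. These indices lie in $[0,M/3)$. Since $L(\tau+1)$ is an integer, (5) shows that the FMM of this vector at $\omega_j$ is exactly $F_\xi(\lambda_j)$.

*Step 4: matching the measurements.* By (6) and (7),
$$\|\mathbf d(\chi)-\mathbf c(v)\|<2\varepsilon,\qquad \|b-\mathbf d(\zeta_b)\|<2\varepsilon .$$
Hence the continuous map $b\mapsto\mathbf d(\chi)+b-\mathbf d(\zeta_b)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $b$, at which $\mathbf d(\zeta_b)=\mathbf d(\chi)$. Let $x_0$ and $z$ be the vectors obtained from $\chi$ and $\zeta_b$. They have the same FMMs, $x_0$ is $k$-sparse, and $z$ has at least $m>k$ nonzero entries.

It remains to check the support of $x_0$, which consists of the points $g(L(s_h+1)+4^h)$. Their threefold sums are less than $M$, so congruent sums are equal. Dividing a sum by $g$ and reducing modulo $L$ gives $4^{h_1}+4^{h_2}+4^{h_3}$, because this number is less than $L$. Its digits in base $4$ determine $h_1,h_2,h_3$ up to order. Thus $x_0$ is strongly collision free. ∎

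The argument tolerates small changes in the weights of $\chi$, so the failure occurs on an open set of amplitudes. In particular, $x_0$ can also be made to satisfy the condition on values printed in [2]. Combining Theorems 1 and 2 gives the following.

**Corollary 5.** *For $k\ge3$ and all $M$ sufficiently large in terms of $k$,*
$$\left\lfloor\frac{(k+1)^2}{2}\right\rfloor\le N^*(k,M)\le k^2-k+2 .$$
*In particular, $N^*(3,M)=8$ for all large $M$.*

This cost is specific to Fourier magnitudes. The $2k+1$ measurement vectors $1$, $1+\cos(2\pi jt/M)$ and $1+\sin(2\pi jt/M)$, $1\le j\le k$, are nonnegative. Their intensities therefore give the lowest $k+1$ Fourier coefficients of a nonnegative signal, and these suffice [8], [9].

Theorem 2 also limits the use of the $\ell_1$ norm as a prior, as in [16], [17]. Given at most $2m-2$ frequencies, apply the theorem after adding the frequency $0$. Then $\|z\|_1=\|x_0\|_1$, so even exact $\ell_1$ minimization does not single out $x_0$.

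If collisions are allowed, a quadratic bound already holds for short signals.

**Corollary 6.** *Let $M\ge m=\lfloor(k+1)^2/4\rfloor$. There is a nonnegative $k$-sparse $x_0\in\mathbb R^M$ such that, for any $m-1$ frequencies, some nonnegative vector has the same FMMs as $x_0$ but a different aperiodic autocorrelation.*

*Proof.* Pad $u$ with zeros. By Lemma 3 and the inverse function theorem, the autocorrelations of positive vectors in $\mathbb R^m$ cover a neighborhood of $r_u$. Each FMM is a linear function of the autocorrelation, and $m-1$ linear functions on $\mathbb R^m$ have a nontrivial common kernel. ∎

### C. The Lowest Frequencies of the Unpadded DFT

For $T=M$, the number of measurements in Theorem 1 is exact for infinitely many $k$. Binary signals suffice to show this.

Singer [11] proved that if $k-1$ is a prime power, there are $d_1,\dots,d_k\in\{0,\dots,n-1\}$ whose differences represent each nonzero residue modulo $n$ exactly once. Expanding the square gives, as in [13],
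$$\Big|\sum_{h=1}^ke^{-2\pi ijd_h/n}\Big|^2=k-1\qquad\text{whenever } n\nmid j. \tag{8}$$

**Theorem 7 (Sharpness of Theorem 1).** *Let $k-1$ be a prime power.*

*(a) If $M\ge60k^{11}$, there are a strongly collision free $k$-sparse $x_0\in\{0,1\}^M$ and a vector $z$ with all entries positive whose FMMs agree at $2\pi j/M$ for $j=0,\dots,n-1$.*

*(b) If $n\mid M$, there are a collision free $k$-sparse $x_0\in\{0,1\}^M$ and a nonnegative $1$-sparse $z$ whose FMMs agree at $2\pi j/M$ for every $j$ not divisible by $n$.*

*In both cases the $M$-periodic autocorrelations of $x_0$ and $z$ differ.*

*Proof.* For (b), place ones at the indices $Md_h/n$, and let $z$ be a single spike of height $\sqrt{k-1}$. The claim follows from (8).

For (a), we choose integers $t_h\in[Md_h/n,\ Md_h/n+4k^6]$ one at a time, keeping threefold sums distinct modulo $M$. These intervals lie in $[0,M)$. A congruence in which $t_h$ occurs equally often on both sides reduces to one among the earlier points. Every other congruence prescribes $ct_h$ modulo $M$ for some $c\in\{1,2,3\}$, and so excludes at most three values. There are at most $k^6$ congruences and at least $4k^6$ candidates, so a choice is always available.

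Let $x_0$ be the indicator of $\{t_1,\dots,t_k\}$, and put
$$\gamma_j=|\hat x_0(2\pi j/M)|-\sqrt{k-1}.$$
Then $\gamma_{-j}=\gamma_j$ and $\gamma_0=k-\sqrt{k-1}>1$. For $0<|j|<n$, comparison with (8) gives
$$|\gamma_j|\le k\cdot\frac{2\pi n}{M}\cdot4k^6<\frac{26k^9}{M}.$$
The sum of these $2(n-1)$ absolute values is less than $52k^{11}/M<1$. Therefore
$$z(t)=\sqrt{k-1}\;\mathbf 1_{\{t=0\}}+\frac1M\sum_{|j|<n}\gamma_je^{2\pi ijt/M}$$
is real and positive for every $t$. For $|j|<n$ it satisfies
$$\hat z(2\pi j/M)=\sqrt{k-1}+\gamma_j=|\hat x_0(2\pi j/M)| .$$

Finally, $a_{x_0}$ has $n$ nonzero entries, whereas $a_z$ has $M$ in case (a) and one in case (b). ∎

Part (b) also shows that the Fourier theorem of [2], which permits arbitrary rows, needs a further hypothesis. Already for $k=3$, a large multiple $M$ of $7$ provides any prescribed number of rows on which $x_0$ and $z$ agree. The result of [18] used in that proof requires the transform length to be prime, and a prime number of measurements does not replace this.

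For consecutive rows, the Vandermonde argument does apply. Two real vectors with at most $k$ nonzero entries each, whose FMMs agree at $2\pi j/M$ for $j=0,\dots,k^2-k$, have the same $M$-periodic autocorrelation. Indeed, the difference of the autocorrelations has at most $2(k^2-k)+1$ nonzero entries, and that many consecutive DFT values vanish. Our last result shows that this count is within a factor of two of the best possible.

**Theorem 8 (A sparser competitor).** *Let $k$ be an odd prime power, put $\nu=k^2-1$, and let $\nu\mid M$. There are a collision free $k$-sparse $x_0\in\{0,\pm1\}^M$ and a $(k-1)$-sparse $z\in\mathbb R^M$ whose FMMs at $2\pi j/M$ agree for $0\le j<\nu/2$ and differ for $j=\nu/2$.*

*Proof.* By Bose's theorem [12], there are $b_1,\dots,b_k\in\{0,\dots,\nu-1\}$ whose differences represent each residue modulo $\nu$ that is not divisible by $k+1$ exactly once. As computed in [14], this gives
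$$\Big|\sum_he^{-2\pi ijb_h/\nu}\Big|^2=k+\nu\,\mathbf 1_{\{\nu\mid j\}}-(k-1)\,\mathbf 1_{\{(k-1)\mid j\}}. \tag{9}$$
Set $x_0(Mb_h/\nu)=(-1)^{b_h}$, and $x_0=0$ elsewhere. This vector is collision free. The signs shift (9) by $\nu/2$, which is a multiple of $k-1$ because $k$ is odd. Hence, for $0\le j<\nu/2$, the FMM of $x_0$ is $1$ when $(k-1)\mid j$ and $k$ otherwise. At $j=\nu/2$ it is $k^2$.

Let $H$ be the set of the $k-1$ multiples of $M/(k-1)$ in $[0,M)$, and put
$$z=\sqrt k\;\mathbf 1_{\{0\}}-\frac{\sqrt k-1}{k-1}\,\mathbf 1_H .$$
Then $z$ is $(k-1)$-sparse. For every $j$, the value $\hat z(2\pi j/M)$ is $1$ when $(k-1)\mid j$ and $\sqrt k$ otherwise. ∎

## IV. Conclusion

Under a nonnegativity prior, the quadratic order in the count of Ohlsson and Eldar cannot be improved. Identifying every sufficiently long, nonnegative, strongly collision free $k$-sparse signal takes between $\lfloor(k+1)^2/2\rfloor$ and $k^2-k+2$ Fourier magnitudes at the best possible frequencies. With phases, $k+1$ Fourier coefficients suffice.

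These are worst-case statements. The signals in Theorem 2 have a large dynamic range, and we have not estimated $M_0$. The competitor in that theorem is nonnegative but not $k$-sparse. Against competitors with at most $k$ nonzero entries, our quadratic bounds cover the lowest frequencies of the unpadded DFT, for the stated $k$ and $M$. They do not cover arbitrary frequencies or consecutive rows of the zero-padded DFT. The exact value of $N^*(k,M)$ for $k\ge4$ and large $M$ remains open.
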